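# Short Proofs of the Bounds for Generalized Spearman Correlation and of the Stochastic Inversion Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given for the main results of McNeil, Nešlehová and Smith on generalized Spearman correlation. The bounds for this measure, which hold for standardized functions that are piecewise continuous and strictly monotonic, are read off from one pointwise identity, together with their equality cases. The uniformity of the stochastic inverse is deduced from the fact that non-decreasing functions adding up to the identity are Lipschitz. This argument covers every uniform-distribution-preserving transformation with finitely many strictly monotonic pieces, so copulas attaining the bounds are obtained without a differentiability assumption. Asymptotic normality of the rank-based estimator, for independent and identically distributed data and standardized functions with bounded continuous derivatives, is reproved by a classical linearization that places no condition on the copula.

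**Keywords:** Copulas, Correlation bounds, Non-monotonic dependence, Spearman's rho, Stochastic inversion, Uniform-distribution-preserving transformations

## 1 Introduction

Two continuous random variables $X$ and $Y$ whose scatterplot resembles a parabola, a cross or a circle can have a Spearman's rho of zero. To measure such relationships, McNeil, Nešlehová and Smith (2025), henceforth MNS, study the correlation of $g(F_X(X))$ and $h(F_Y(Y))$ for piecewise monotonic functions $g$ and $h$. Their central result is the determination of its sharp bounds, which comes in two parts. Their Theorem 1 gives the bounds and describes the extremal cases through two uniform-distribution-preserving (udp) transformations $T_g$ and $T_h$. Their Theorem 2 shows that a randomized inverse of a piecewise smooth udp transformation again preserves uniformity, and this supplies copulas that attain the bounds.

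The aim of this article is to prove both parts by a shorter route. We also treat the only other theorem of MNS, their Theorem 3 on estimation, which is independent of the first two. Our theorems carry the same numbers as theirs, and none of their auxiliary results is assumed.

For the bounds, MNS appeal to the theorem of Hoeffding (1940) and Fréchet (1957) on attainable correlations. Its usual proof combines Hoeffding's covariance formula with the Fréchet bounds for a joint distribution function. Rockel (2026, Lemma 2.3) gives a short proof by level sets, including the equality case, when one of the two variables is uniform. We write the distance to the bound as the expectation of a function that is positive off the diagonal, so that one expectation gives both the inequality and its equality case. The device is Young's inequality, or the potential method of optimal transport (Knott and Smith, 1984), and we claim no novelty for it.

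The larger saving is in stochastic inversion. MNS derive formulas for the distribution function and density of a piecewise monotonic function of a uniform variable. They then analyse a partition of the range of $T$ and differentiate the copula of $(U,T(U))$. To apply the outcome to $T_g$, they must also prove that $T_g$ is piecewise smooth, which requires a further assumption on $g$. Our argument splits the distribution function of $T(U)$ according to the piece that contains $U$. The parts are automatically Lipschitz, they are the inverse branches of $T$ up to sign and shift, and their derivatives are the required probabilities. No formula for the distribution of $g(U)$, change of variables or smoothness of $T_g$ is needed.

Several ingredients have a history. Random selection among the roots of an equation goes back at least to Michael et al. (1976), and McNeil (2021) uses it to invert v-transforms. The weights $1/|T'|$ are those of the Frobenius–Perron operator (Lasota and Yorke, 1973), and Porubský et al. (1988) characterize piecewise differentiable udp transformations by the condition that they sum to one. Our identities (4) and (5) appear, as the partition of square property, in Hofert and Pang (2025, Proposition 3.3). Those authors also construct a stochastic inverse for piecewise monotonic transformations, alongside the copula of $(U,T(U))$, so we claim no priority for this level of generality. McNeil and Nešlehová (2026) quote the inversion theorem, interpret it as random allocation to the pieces, and obtain multivariate densities by substitution. For estimation we follow the method of Chernoff and Savage (1958) and Ruymgaart et al. (1972), which becomes elementary for the functions considered here.

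Section 2 fixes the definitions. The bounds are the subject of Section 3, stochastic inversion and the extremal copulas that of Section 4, and estimation that of Section 5. The proofs are collected in the Appendix.

## 2 Generalized Spearman correlation

### 2.1 Definitions and assumptions

Throughout, "uniform" means uniform on $(0,1)$. The random variables $X$ and $Y$ have continuous distribution functions $F_X$ and $F_Y$, and their copula $C$ is the distribution function of $(U,V)=(F_X(X),F_Y(Y))$. We use the following conditions on functions $g,h:[0,1]\to\mathbb R$.

**Assumption A1.** Both functions are standardized: $\int_0^1 g=\int_0^1 h=0$ and $\int_0^1 g^2=\int_0^1 h^2=1$.

**Assumption A2.** Each function is continuous and strictly monotonic on every open interval of some finite partition of $[0,1]$.

**Assumption A3.** Each function is continuous on $[0,1]$ and has a bounded continuous derivative on $(0,1)$.

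Assumption A3 is used only in Section 5. The version in MNS also restricts the zeros of the derivatives, which we do not need.

**Definition 1.** The generalized Spearman correlation $\rho_{\{g,h\}}(X,Y)$ is the Pearson correlation of $g(U)$ and $h(V)$. Under Assumption A1 it equals $\mathbb E\{g(U)h(V)\}$.

### 2.2 Udp transformations

**Definition 2.** A Borel function $T:[0,1]\to[0,1]$ is *udp* if $T(U)$ is uniform whenever $U$ is. It is *piecewise strictly monotonic* if, for some partition $0=a_0<\dots<a_L=1$, it is strictly monotonic on each $A_\ell=(a_{\ell-1},a_\ell)$. It is *regular* if, for some such partition, it is continuously differentiable on each $A_\ell$.

We use the standard properties of the quantile function $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. If $\xi$ has a continuous distribution function $F$, then $F(\xi)$ is uniform and $F^{-1}(F(\xi))=\xi$ almost surely. Moreover, $F^{-1}$ is left-continuous and strictly increasing on $(0,1)$.

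Let $F_g$ and $F_h$ be the distribution functions of $g(U)$ and $h(V)$. Under Assumption A2 they are continuous, since $g$ and $h$ take each value finitely often. Hence $T_g=F_g\circ g$ and $T_h=F_h\circ h$ are udp, and
$$
g(U)=F_g^{-1}(T_g(U)),\qquad h(V)=F_h^{-1}(T_h(V))\qquad\text{almost surely.}\tag{1}
$$
Both transformations are piecewise strictly monotonic. Indeed, they are monotonic on the pieces of $g$ and $h$ respectively, and a udp transformation cannot be constant on an interval.

## 3 Bounds for generalized Spearman correlation

Let $\alpha,\beta:(0,1)\to\mathbb R$ be strictly increasing and square integrable, with $\alpha$ left-continuous. Write $\mathrm d\alpha$ for the measure that gives $[v,u)$ the mass $\alpha(u)-\alpha(v)$. The symbol $\int_v^u$ means $\int_{[v,u)}$ if $v\le u$ and $-\int_{[u,v)}$ otherwise. Set
$$
D(u,v)=\int_v^u\{\beta(t)-\beta(v)\}\,\mathrm d\alpha(t),\qquad u,v\in(0,1).
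$$

**Proposition 1.** *The function $D$ is zero on the diagonal and positive off it. For uniform variables $U^*$ and $V^*$ with any joint distribution,*
$$
\mathbb E\{\alpha(U^*)\beta(V^*)\}=\int_0^1\alpha(t)\beta(t)\,\mathrm dt-\mathbb E\,D(U^*,V^*).\tag{2}
$$

**Example 1 (Spearman's rho).** If $\alpha(t)=\beta(t)=\sqrt3(2t-1)$, then $D(u,v)=6(u-v)^2$. In this case (2) is the familiar expression $1-6\,\mathbb E(U^*-V^*)^2$ for Spearman's rho.

Taking quantile functions for $\alpha$ and $\beta$ gives the bounds.

**Theorem 1.** *Under Assumptions A1 and A2,*
$$
\underline\rho_{\{g,h\}}:=\int_0^1F_g^{-1}(t)F_h^{-1}(1-t)\,\mathrm dt\;\le\;\rho_{\{g,h\}}(X,Y)\;\le\;\int_0^1F_g^{-1}(t)F_h^{-1}(t)\,\mathrm dt=:\overline\rho_{\{g,h\}}.\tag{3}
$$
*Equality holds on the right if and only if $T_g(U)=T_h(V)$ almost surely, and on the left if and only if $T_g(U)=1-T_h(V)$ almost surely. The upper bound is $1$ if $F_g=F_h$. The lower bound is $-1$ if $F_h^{-1}(1-t)=-F_g^{-1}(t)$ for all $t\in(0,1)$.*

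Corollary 1 below shows that, under the same assumptions, both equality cases occur.

## 4 Stochastic inversion and copula construction

### 4.1 Stochastic inverses of udp transformations

Let $T$ be a piecewise strictly monotonic udp transformation and let $U$ be uniform. For $x\in[0,1]$ put
$$
H_\ell(x)=\mathbb P(U\in A_\ell,\ T(U)\le x),\qquad\text{so that}\qquad H_1(x)+\dots+H_L(x)=x.\tag{4}
$$
These functions provide both the values of the stochastic inverse and their probabilities.

For the values, set $r_\ell=a_{\ell-1}+H_\ell$ if $T$ increases on $A_\ell$, and $r_\ell=a_\ell-H_\ell$ if it decreases. For $u\in A_\ell$, the event defining $H_\ell(T(u))$ is $\{a_{\ell-1}<U\le u\}$ in the first case and $\{u\le U<a_\ell\}$ in the second. Therefore
$$
r_\ell(T(u))=u,\qquad u\in A_\ell.\tag{5}
$$

For the probabilities, note that the $H_\ell$ are non-decreasing, so (4) forces $0\le H_\ell(y)-H_\ell(x)\le y-x$ for $x\le y$. A Lipschitz function is differentiable almost everywhere and is the integral of its derivative. The derivatives $p_\ell=H_\ell'$ thus satisfy
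$$
p_\ell\ge0,\qquad p_1+\dots+p_L=1,\qquad H_\ell(x)=\int_0^xp_\ell(t)\,\mathrm dt.\tag{6}
$$
On the null set where some derivative does not exist, we take $(p_1,\dots,p_L)=(1,0,\dots,0)$.

**Definition 3.** For $x\in[0,1]$ and $z\in(0,1)$, let $N(x,z)$ be the least $\ell$ with $p_1(x)+\dots+p_\ell(x)\ge z$. The stochastic inverse of $T$ is $T^\leftarrow(x,z)=r_{N(x,z)}(x)$.

**Theorem 2.** *Let $T$ be a udp transformation.*

*(i) Suppose that $T$ is piecewise strictly monotonic. If $U$, $V$ and $Z$ are uniform, with $V$ and $Z$ independent, then*
$$
(T^\leftarrow(V,Z),\,V)\overset{d}{=}(U,\,T(U)).
$$
*In particular, $T^\leftarrow(V,Z)$ is uniform and $T(T^\leftarrow(V,Z))=V$ almost surely.*

*(ii) Suppose that $T$ is regular. Then it is strictly monotonic on each $A_\ell$, so (i) applies. Let $x\in(0,1)$ not be an endpoint of any of the intervals $T(A_\ell)$. Then the masses $1/|T'(u)|$, placed at the roots $u\in\bigcup_\ell A_\ell$ of $T(u)=x$, form a probability distribution whose quantile function is $T^\leftarrow(x,\cdot)$.*

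MNS define the stochastic inverse of a regular $T$ as the quantile function in (ii), with an arbitrary value at the finitely many excluded points. Theorem 2 therefore contains their inversion theorem, as well as the fact that their definition makes sense.

**Example 2 (Cosine basis).** For $g(u)=(-1)^j\sqrt2\cos(j\pi u)$, the conditional distribution of $g(U)$ is the same on each of the $j$ equally long pieces. The $H_\ell$ belonging to $T_g$ are then equal, and (4) gives $H_\ell(x)=x/j$ and $p_\ell=1/j$. There is no need to calculate $F_g$.

### 4.2 Copulas attaining the bounds

Because part (i) asks only for piecewise strict monotonicity, it applies directly to $T_g$ and $T_h$.

**Corollary 1.** *Suppose that Assumptions A1 and A2 hold. Let $U^*$, $Z_1$ and $Z_2$ be uniform, with each $Z_i$ independent of $U^*$, and put*
$$
U=T_g^\leftarrow(U^*,Z_1),\qquad V=T_h^\leftarrow(U^*,Z_2),\qquad\tilde V=T_h^\leftarrow(1-U^*,Z_2).
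$$
*The distribution functions of $(U,V)$ and $(U,\tilde V)$ are copulas attaining $\overline\rho_{\{g,h\}}$ and $\underline\rho_{\{g,h\}}$, respectively. Their mixtures attain every value in between.*

The corresponding construction in MNS assumes in addition that $g$ and $h$ are smooth.

## 5 Estimating generalized Spearman correlation

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, and let $(R_i,S_i)$ be the componentwise ranks among the first $n$. The estimator $\hat\rho_{\{g,h\}}$ is the sample correlation of the pairs $\big(g(R_i/(n+1)),\,h(S_i/(n+1))\big)$, $i=1,\dots,n$.

The partial derivatives $\dot C_1$ and $\dot C_2$ of any copula exist almost everywhere and lie in $[0,1]$. For a bounded Borel function $\psi$ on $[0,1]^2$ we may therefore define
$$
\mathcal I_{\{g,h\}}(\psi)=\int_0^1\!\!\int_0^1\{\psi(u,v)-\dot C_1(u,v)\psi(u,1)-\dot C_2(u,v)\psi(1,v)\}\,g'(u)h'(v)\,\mathrm du\,\mathrm dv.
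$$
Let $\mathbb B_C$ be the $C$-Brownian bridge. This is the centred Gaussian process with continuous paths whose covariance at $(u,v)$ and $(u',v')$ is $C(u\wedge u',v\wedge v')-C(u,v)C(u',v')$.

**Theorem 3.** *Let $(g_j,h_j)$, $j=1,\dots,J$, satisfy Assumptions A1 and A3, and let $C$ be any copula. As $n\to\infty$, the vector with components $\sqrt n\,\{\hat\rho_{\{g_j,h_j\}}-\rho_{\{g_j,h_j\}}(X,Y)\}$ converges in distribution to the centred, possibly degenerate, normal vector with components $\mathcal I_{\{g_j,h_j\}}(\mathbb B_C)$.*

MNS obtain this limit from the weak convergence of the empirical copula process, and for that reason impose a continuity condition on $\dot C_1$ and $\dot C_2$. The proof below rests on the ordinary central limit theorem.

## Appendix: Proofs

### A.1 Proofs from Section 3

**Proof of Proposition 1.** Since $\beta$ increases, $D(u,v)$ is the integral of $|\beta(t)-\beta(v)|$ over $[u\wedge v,\,u\vee v)$ with respect to $\mathrm d\alpha$. This is zero if $u=v$. Otherwise it is positive, because $\alpha$ and $\beta$ increase strictly.

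With $\Phi(u)=\int_{1/2}^u\beta\,\mathrm d\alpha$ we have
$$
D(u,v)=\Phi(u)-\Phi(v)+\alpha(v)\beta(v)-\alpha(u)\beta(v).
$$
The function $\Phi$ is integrable on $(0,1)$, since $|\Phi|\le|\alpha-\alpha(\tfrac12)|\,\{|\beta|+|\beta(\tfrac12)|\}$ and both factors are square integrable. Substitute $(U^*,V^*)$ and take expectations. The two terms in $\Phi$ cancel, leaving (2). $\square$

**Proof of Theorem 1.** Apply Proposition 1 with $\alpha=F_g^{-1}$, $\beta=F_h^{-1}$, $U^*=T_g(U)$ and $V^*=T_h(V)$. By (1) and Assumption A1, $\int_0^1\alpha^2=\int_0^1\beta^2=1$ and the left-hand side of (2) is $\rho_{\{g,h\}}(X,Y)$. This gives the upper bound, with equality exactly when $U^*=V^*$ almost surely.

Now take instead $\beta(t)=-F_h^{-1}(1-t)$ and $V^*=1-T_h(V)$. Then $\beta(V^*)=-h(V)$ almost surely, and (2) gives the lower bound and its equality case. In the two special cases, the bounds are $\pm\int_0^1\alpha^2=\pm1$. $\square$

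### A.2 Proofs from Section 4

**Proof of Theorem 2.** (i) Write $N=N(V,Z)$, and let $M$ be the almost surely defined index with $U\in A_M$. By independence, (6) and (4),
$$
\mathbb P(N=\ell,\ V\le x)=\int_0^xp_\ell(t)\,\mathrm dt=H_\ell(x)=\mathbb P(M=\ell,\ T(U)\le x).
$$
So $(N,V)$ and $(M,T(U))$ have the same distribution. The map $(\ell,x)\mapsto(r_\ell(x),x)$ sends the first pair to $(T^\leftarrow(V,Z),V)$ and, by (5), the second to $(U,T(U))$.

(ii) We first compare lengths, as MNS do. For a compact interval $I\subset A_\ell$,
$$
|I|\le\mathbb P(T(U)\in T(I))=|T(I)|\le|I|\max_I|T'|.
$$
Shrinking $I$ to a point gives $|T'|\ge1$ on $A_\ell$. The continuous function $T'$ therefore has constant sign there, and $T$ maps $A_\ell$ strictly monotonically onto an open interval. By (5), the inverse of this map is $r_\ell$.

If $x\in T(A_\ell)$, it follows that $H_\ell'(x)=|r_\ell'(x)|=1/|T'(r_\ell(x))|$. Otherwise $x$ lies outside the closure of $T(A_\ell)$, so $H_\ell$ is constant near $x$ and $H_\ell'(x)=0$. The stated masses are thus the non-zero $p_\ell(x)$, which sum to one by (6). The corresponding roots $r_\ell(x)\in A_\ell$ increase with $\ell$, so the quantile function is $z\mapsto r_{N(x,z)}(x)$. $\square$

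**Proof of Corollary 1.** By Theorem 2(i), the variables $U$, $V$ and $\tilde V$ are uniform, and $T_g(U)=T_h(V)=1-T_h(\tilde V)=U^*$ almost surely. These are the equality cases of Theorem 1. The last claim holds because $\mathbb E\{g(U)h(V)\}$ is affine in the copula. $\square$

### A.3 Proofs from Section 5

**Proof of Theorem 3.** Fix one pair $(g,h)$ and put $f(u,v)=g(u)h(v)$. Write $W=(U,V)$, $W_i=(F_X(X_i),F_Y(Y_i))$ and $\hat W_i=(R_i,S_i)/(n+1)$. Almost surely there are no ties. The first two sample moments of the scores $g(R_i/(n+1))$ are then Riemann sums of Lipschitz functions, and so equal $O(1/n)$ and $1+O(1/n)$. The same holds for $h$, whence
$$
\hat\rho_{\{g,h\}}=\frac1n\sum_{i=1}^nf(\hat W_i)+O(1/n).
$$

*Linearization.* For $w=(u,v)$ and $w'=(s,t)$, let $e(w,w')=(I_{\{s\le u\}}-u,\ I_{\{t\le v\}}-v)$. Uniformly in $i$,
$$
\Delta_i:=\hat W_i-W_i=\frac1n\sum_{k\ne i}e(W_i,W_k)+O(1/n).
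$$
Given $W_i$, the summands are independent, identically distributed, bounded and centred. Hence $\mathbb E|\Delta_1|^2=O(1/n)$ and $\Delta_1\to0$ almost surely. Write
$$
f(\hat W_i)=f(W_i)+\nabla f(W_i)\cdot\Delta_i+\varepsilon_i|\Delta_i|,
$$
with $\varepsilon_i=0$ if $\Delta_i=0$. As $f$ is Lipschitz and is differentiable on $(0,1)^2$, the variable $\varepsilon_1$ is uniformly bounded and tends to zero almost surely. The Cauchy–Schwarz inequality and dominated convergence give $\mathbb E(|\varepsilon_1||\Delta_1|)=o(n^{-1/2})$. The $n$ remainders have the same distribution, so, with $K(w,w')=\nabla f(w)\cdot e(w,w')$,
$$
\hat\rho_{\{g,h\}}=\frac1n\sum_if(W_i)+\frac1{n^2}\sum_{i\ne k}K(W_i,W_k)+o_P(n^{-1/2}).
$$

*Projection.* Following Hoeffding (1948), let $\kappa(w')=\mathbb E K(W,w')$. Since $\mathbb EK(w,W)=0$, the bounded kernel $K(w,w')-\kappa(w')$ has mean zero in either argument when the other is fixed. Its values at $(W_i,W_k)$ and $(W_{i'},W_{k'})$ are therefore uncorrelated unless $\{i,k\}=\{i',k'\}$, and their sum over $i\ne k$ is $O_P(n)$. With $\varphi=f+\kappa$ we obtain
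$$
\hat\rho_{\{g,h\}}=\frac1n\sum_{i=1}^n\varphi(W_i)+o_P(n^{-1/2}),\qquad\mathbb E\varphi(W)=\rho_{\{g,h\}}(X,Y).
$$
Let $\varphi_j$ be this function for the pair $(g_j,h_j)$. The multivariate central limit theorem yields a centred normal limit with the covariance matrix of $(\varphi_j(W))_{j\le J}$.

*Identification of the limit.* Put $\psi_{(s,t)}(u,v)=I_{\{s\le u,\,t\le v\}}$. The random function $\psi_W$ has the same covariance function as $\mathbb B_C$, and each $\mathcal I_{\{g_j,h_j\}}$ is integration against a finite signed measure. By Fubini's theorem, the centred normal vector $(\mathcal I_{\{g_j,h_j\}}(\mathbb B_C))_{j\le J}$ has the covariance matrix of $(\mathcal I_{\{g_j,h_j\}}(\psi_W))_{j\le J}$. It remains to show that $\mathcal I_{\{g,h\}}(\psi_{(s,t)})-\varphi(s,t)$ is constant.

For each $v$ we have $\dot C_1(U,v)=\mathbb P(V\le v\mid U)$ almost surely, because $C(\cdot,v)$ is the integral of $\dot C_1(\cdot,v)$. The analogous statement holds for $\dot C_2$. Consequently,
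$$
\begin{aligned}
\mathcal I_{\{g,h\}}(\psi_{(s,t)})&=\{g(1)-g(s)\}\{h(1)-h(t)\}-\mathbb E\big[I_{\{s\le U\}}g'(U)\{h(1)-h(V)\}\big]\\
&\qquad-\mathbb E\big[I_{\{t\le V\}}h'(V)\{g(1)-g(U)\}\big]\\
&=g(s)h(t)+\mathbb E\big[I_{\{s\le U\}}g'(U)h(V)\big]+\mathbb E\big[I_{\{t\le V\}}g(U)h'(V)\big]-g(1)h(1).
\end{aligned}
$$
This differs from $f(s,t)+\kappa(s,t)$ by a constant. $\square$
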